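# One Negation Suffices for Safe $\mathcal H^+$-Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monet and Olteanu compile the lineage of an $\mathcal H$-query to a deterministic decomposable circuit when its defining Boolean function is *nice* or *co-nice*. They checked by computer that this covers the safe monotone queries up to size parameter $k=6$. We ask how many negations are needed to combine nice functions when $k$ is arbitrary. We prove that the function of every safe monotone $\mathcal H$-query is the disjoint union of one nice and one co-nice function. Its lineages therefore have linear-size deterministic decomposable circuits with a single internal negation. We then consider circuits that combine a bounded number of polynomial-size OBDDs, with arbitrary variable orders, by negations and deterministic disjunctions. In this model, negation can be avoided exactly when the function is nice. For functions of Euler characteristic zero that need not be monotone, the worst-case number of negations is $\sqrt{\pi k/8}+O(1)$ if the OBDDs are combined by a formula. It is $\frac12\log_\gamma k+O((\log\log k)^2)$ if gates can be shared, where $\gamma$ is the golden ratio.

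## 1 Introduction

In a tuple-independent database, each tuple is present with a given probability, and evaluating a Boolean query means computing the probability that it holds. Dalvi and Suciu [5] showed that a union of conjunctive queries (UCQ) is either *safe*, in which case this takes polynomial time, or #P-hard. Their algorithm works on the query and uses inclusion–exclusion. The *intensional approach* instead compiles the lineage of the query to a tractable circuit, such as a deterministic decomposable circuit (d-D). The only subtraction available in a d-D is the map $x\mapsto 1-x$ at a negation gate. Counting negations thus measures how much of inclusion–exclusion is left after compilation.

The usual test cases are the $\mathcal H$-queries $Q_k^\phi$, which combine $k+1$ conjunctive queries by a Boolean function $\phi$. Those with monotone $\phi$ are UCQs and form the class $\mathcal H^+$. Some safe $\mathcal H^+$-queries have no small decision-DNNFs [2] and no small structured d-DNNFs [4]. Monet and Olteanu [12] observed that if $\phi$ is *nice*, then the lineage is a deterministic disjunction of $k+1$ easy lineages. If $\phi$ is *co-nice*, meaning that $\lnot\phi$ is nice, one adds a negation at the top. They verified that one of the two cases applies to each of the more than 20 million safe queries with $k\le 6$, and conjectured that this always happens. Monet [11] later constructed d-Ds whenever $\phi$ is *balanced*, i.e., has Euler characteristic zero, which covers all safe $\mathcal H^+$-queries. His construction adds and removes pairs of valuations one at a time, spends negations on each removal, and gives no bound independent of $k$.

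In this paper we ask: *how many negations does it take to assemble an $\mathcal H$-query from nice pieces?*

Our first contribution is that one is enough for all safe $\mathcal H^+$-queries. For every $k$, the function $\phi$ is the disjoint union of a nice and a co-nice function (Theorem 4), so the lineages have linear-size d-Ds with one internal negation. The conjecture of [12] says that one of the two parts can be taken empty, and we do not settle it. Our proof rests on a fact of independent interest: in a downset of the hypercube with equally many even and odd members, the two kinds can be paired off by vertex-disjoint paths of the hypercube.

Our second contribution is a converse to the technique of [12]. The lineages of $Q_k^\phi$ are deterministic disjunctions of boundedly many polynomial-size OBDDs, in any variable orders, only if $\phi$ is nice (Theorem 11). In this model the last negation cannot always be removed.

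Our third contribution is the worst case over all balanced functions, again for combinations of boundedly many polynomial-size OBDDs (Theorem 13). It is $\sqrt{\pi k/8}+O(1)$ negations without sharing of gates, and $(\frac12+o(1))\log_\gamma k$ with sharing. These bounds are analogues of the classical ones on the number of negations in Boolean circuits [9] and formulas [13].

Two recent papers prove lower bounds for unrestricted d-DNNFs. Arenas, Broadrick, Liew and Van den Broeck [1] show that one negation can save exponential size, using a non-monotone function that is a disjoint union of three OBDDs. Mengel and Vinall-Smeeth [10] treat the unsafe self-join-free conjunctive queries. Our lower bounds are for a narrower model, but they apply to safe UCQs and they count negations.

*Paper structure.* Section 2 defines the circuits, and Section 3 reviews the $\mathcal H$-queries. Sections 4, 5 and 6 present the three contributions in order.

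## 2 Preliminaries

The *lineage* $\mathsf{Lin}(Q,D)$ of a Boolean query $Q$ on an instance $D$ is the Boolean function, with one variable per tuple, that tells which subinstances of $D$ satisfy $Q$.

A Boolean circuit is a *d-D* if the inputs of each $\land$-gate mention disjoint sets of variables and the inputs of each $\lor$-gate are mutually exclusive. A negation is *internal* if its input is not a variable, and a *d-DNNF* is a d-D without internal negations. An *OBDD* is a binary decision diagram that reads each variable at most once and respects one order on all paths. It converts to a d-DNNF of linear size.

We combine OBDDs using the templates of Monet [11].

**Definition 1.** A *template* is a circuit of $\lor$-gates and $\lnot$-gates, whose inputs are called *holes*. It is a *tree* if every gate has fan-out at most one. A *filling* assigns a Boolean function to each hole. The filling is *deterministic* if the inputs of every $\lor$-gate become mutually exclusive.

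A template *compiles* $Q$ if, for every instance $D$, it has a deterministic filling with output $\mathsf{Lin}(Q,D)$ by OBDDs of size polynomial in $|D|$. We write $\mathrm{neg}(Q)$ for the least number of $\lnot$-gates in a template that compiles $Q$, and $\mathrm{neg}_{\rm tree}(Q)$ for the least number in a tree template.

The template does not depend on $D$. Each OBDD has its own variable order, which may depend on $D$.

## 3 The $\mathcal H$-queries and Nice Functions

Let $k\ge1$ and $\langle k\rangle=\{0,\dots,k\}$. Consider the queries

- $h_{k0}=\exists x\exists y\ R(x)\land S_1(x,y)$;
- $h_{ki}=\exists x\exists y\ S_i(x,y)\land S_{i+1}(x,y)$ for $1\le i<k$;
- $h_{kk}=\exists x\exists y\ S_k(x,y)\land T(y)$.

For a Boolean function $\phi$ on $\langle k\rangle$, the query $Q_k^\phi$ is obtained by substituting $h_{ki}$ for variable $i$.

Put $n=k+1$. We view valuations as subsets of $\langle k\rangle$, that is, as vertices of the hypercube graph $\mathbb B_n$. The *parity* of a valuation is that of its size, and $\nu\oplus i$ is $\nu$ with variable $i$ toggled. We identify a function with its set of satisfying valuations, and call it *balanced* if it has equally many of each parity.

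**Proposition 2 (Monet [11, Lemma 3.8 and Corollary 3.9]).** *For monotone $\phi$, the query $Q_k^\phi$ is safe if and only if $\phi$ is balanced.*

A function is *degenerate* if it does not depend on all its variables. Following [12], it is *nice* if it is a disjoint union of degenerate functions, and *co-nice* if its complement is nice. Equivalently, a set is nice when it induces a subgraph of $\mathbb B_n$ with a perfect matching. Indeed, a degenerate function can be matched along a variable that it ignores. Conversely, grouping the edges of a matching by direction gives $k+1$ degenerate functions.

We say that a template *computes* $\phi$ if it has a deterministic filling by nice functions with output $\phi$. The next statement is the compilation method of [11,12], with the OBDDs of [2,6]. We recall the proof to keep track of the size.

**Proposition 3.** *If a template computes $\phi$, then replacing each hole by a disjunction of $k+1$ holes gives a template that compiles $Q_k^\phi$, with OBDDs of size $O(2^k|D|)$. For fixed $\phi$ they can be built in polynomial time.*

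*Proof.* Split each nice function into $k+1$ degenerate functions $\psi$, and replace each $\psi$ by $\mathsf{Lin}(Q_k^\psi,D)$. Every subinstance determines a valuation of $\langle k\rangle$, so the filling remains deterministic and has the right output.

Suppose that $\psi$ ignores variable $i$. The queries $h_{kj}$ with $j<i$ use only $R,S_1,\dots,S_i$. Read these tuples grouped by $x$: first $R(x)$, then $S_1(x,y),\dots,S_i(x,y)$ for each $y$. The queries with $j>i$ use only the other relations, which we read in the same way grouped by $y$. It suffices to remember which $h_{kj}$ have been found true, the value of the current unary tuple, and the value of the last tuple. ∎

## 4 One Negation Suffices

In this section we prove our main result.

**Theorem 4.** *Let $\phi$ be monotone and $Q_k^\phi$ safe. Then $\phi$ is the disjoint union of a nice and a co-nice function. Consequently $\mathrm{neg}_{\rm tree}(Q_k^\phi)\le1$, and $\mathsf{Lin}(Q_k^\phi,D)$ has a d-D of size $O(k2^k|D|)$ with at most one internal negation, computable in polynomial time in data complexity.*

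### 4.1 Two Inequalities in the Hypercube

For a set $X$ inside one parity class of $\mathbb B_n$, let $N(X)$ be its set of neighbours and let $\sigma(X)=|N(X)|-|X|$. Let $\nabla X$ and $\partial X$ be its *upper* and *lower shadows*, i.e., the neighbours obtained by adding and by removing a variable. We will bound the growth of neighbourhoods and the shrinking of shadows by the same function. Put

$$b_r=\sum_{i<r}\binom ki,\qquad m=\binom{k}{\lfloor k/2\rfloor},\qquad \kappa=\frac{2^{k-1}}{m},\qquad x^*=b_{\lceil k/2\rceil}.$$

Then $2^{k-1}-m/2\le x^*\le 2^{k-1}$ and $\kappa\le n/2$. Stirling's formula gives $\kappa=\sqrt{\pi k/8}+O(1)$.

Let $\iota$ be the piecewise linear function on $[0,2^k]$ that interpolates the values $\iota(b_r)=\binom kr$ for $0\le r\le k+1$. Its slope on $[b_r,b_{r+1}]$ is $\tau_r-1$, where $\tau_r=(k-r)/(r+1)$. Hence $\iota$ is concave, it is nondecreasing on $[0,x^*]$, and $\iota(x^*)=m$.

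We use two classical facts. *Harper's theorem* [7] says that, among subsets of $\mathbb B_k$ of a given size, the closed neighbourhood is minimized by one that consists of all sets of size less than some $r$ and some sets of size $r$. The *local LYM inequality* says that if a family fills a fraction $\theta$ of one level of the hypercube, then each of its shadows fills at least a fraction $\theta$ of the adjacent level.

Part (a) below is a form of the isoperimetric inequality of Körner and Wei [8]. Its derivation from Harper's theorem is also known [15].

**Lemma 5.** *Let $X$ be a nonempty subset of a parity class of $\mathbb B_n$.*

*(a) We have $\sigma(X)\ge\iota(|X|)$.*

*(b) If some set $X'$ in the other class has $|X'|\ge|X|$ and no edge to $X$, then $|X|\le x^*$.*

*(c) If $|X|\le x^*$, then $|X|\le\kappa\,\sigma(X)$.*

*Proof.* (a) Deleting the last coordinate maps each parity class bijectively to $\mathbb B_k$, and maps $N(X)$ to the closed neighbourhood of the image of $X$. Write $|X|=b_r+\theta\binom kr$ with $1\le r\le k$ and $0\le\theta\le1$. Harper's theorem and local LYM give $|N(X)|\ge b_{r+1}+\theta\binom k{r+1}=|X|+\iota(|X|)$.

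(b) We have $2|X|+\iota(|X|)\le|N(X)|+|X'|\le2^k\le 2x^*+\iota(x^*)$, and $x\mapsto2x+\iota(x)$ is strictly increasing.

(c) By concavity, $\iota(x)\ge mx/x^*\ge x/\kappa$ on $[0,x^*]$. ∎

**Lemma 6.** *If $Y$ lies in a parity class of $\mathbb B_n$, then $|Y|-|\nabla Y|\le\iota(|\nabla Y|)$.*

*Proof.* By complementing all valuations, we may prove this for $\partial Y$ instead. The concave function $x+\iota(x)$ is the minimum of its affine pieces $b_{r+1}+\tau_r(x-b_r)$ for $0\le r\le k$. So we must show, for each $r$, that

$$|Y|-\tau_r|\partial Y|\le b_{r+1}-\tau_rb_r .$$

Let $Y$ fill a fraction $\theta_j$ of level $j$. By local LYM, the left side is at most

$$\sum_j\theta_j\left[\binom{k+1}{j}-\tau_r\binom{k+1}{j-1}\right],$$

where $j$ ranges over one parity. The bracket is nonnegative for $j\le r+1$ and nonpositive for $j\ge r+2$. Let $j_0\in\{r,r+1\}$ have the parity of $Y$. The sum is largest when $\theta_j=1$ for $j\le j_0$ and $\theta_j=0$ otherwise. By Pascal's rule it then equals $b_{j_0+1}-\tau_rb_{j_0}$. This has the same value for $j_0=r$ and $j_0=r+1$, because $\binom k{r+1}=\tau_r\binom kr$. ∎

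### 4.2 Linking the Two Halves of a Downset

Combining Menger's theorem with isoperimetry to find disjoint paths in the hypercube goes back to Bollobás and Leader [3]. Between two arbitrary sets, the number of paths may be limited by the size of the middle level. For the two halves of a downset there is no bottleneck at all.

**Theorem 7.** *Let $Z\subseteq\mathbb B_n$ be closed under taking subsets, and let $Z_0$ and $Z_1$ be its even and odd members. Then $\mathbb B_n$ contains $\min(|Z_0|,|Z_1|)$ vertex-disjoint paths from $Z_0$ to $Z_1$.*

*Proof.* Let $C$ be a set of vertices that meets every path from $Z_0$ to $Z_1$. By Menger's theorem it suffices to show that $|C|\ge|Z_i|$ for some $i$.

Let $P_i$ be the set of vertices reachable from $Z_i\setminus C$ in $\mathbb B_n\setminus C$, and let $X_i$ consist of its members of parity $i$. The sets $P_0$ and $P_1$ are disjoint and no edge joins them. Choose $i$ with $|X_i|\le|X_{1-i}|$, and put

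$$X=X_i,\qquad Y=P_i\setminus X,\qquad A=Z_i\setminus C=X\cap Z .$$

If $X$ is empty, then $Z_i\subseteq C$ and we are done. Otherwise $|X|\le x^*$ by Lemma 5(b).

No member of $Z_{1-i}$ lies in $P_i$, so $Y$ avoids $Z$. Since $Z$ is a downset, $\nabla Y$ avoids $Z$ too. Every neighbour of $P_i$ lies in $P_i\cup C$. Hence $C$ contains three pairwise disjoint sets:

- $Z_i\setminus A$, which has parity $i$ and lies in $Z$;
- $\nabla Y\setminus X$, which has parity $i$ and avoids $Z$;
- $N(X)\setminus Y$, which has parity $1-i$.

As $\nabla Y\cap X\subseteq X\setminus A$, the second set has at least $|\nabla Y|-|X|+|A|$ elements. Therefore

$$|C|-|Z_i|\ \ge\ |\nabla Y|-|X|+|N(X)\setminus Y| .$$

If $|\nabla Y|\ge|X|$, the right side is nonnegative. Otherwise $|\nabla Y|<|X|\le x^*$, and Lemmas 5(a) and 6 show that the right side is at least

$$\sigma(X)-\bigl(|Y|-|\nabla Y|\bigr)\ \ge\ \iota(|X|)-\iota(|\nabla Y|)\ \ge\ 0 .\qquad ∎$$

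*Proof of Theorem 4.* The set $Z=\lnot\phi$ is a downset, and it is balanced by Proposition 2. The endpoints of the paths of Theorem 7 are therefore exactly the members of $Z$. Let $W$ be the set of all vertices of these paths, and let $W'=W\setminus Z$ be the set of their interior vertices.

Each path joins vertices of opposite parities, so it has an even number of vertices. Thus both the path and its interior have perfect matchings, and $W$ and $W'$ are nice. Finally,

$$\phi\ \equiv\ W'\lor\lnot W,$$

and this disjunction is deterministic because $W'\subseteq W$. Proposition 3 gives the circuit. ∎

Using a path to cancel its two endpoints is an idea of Monet [11]. Making all the paths disjoint is what allows them to share one negation. They can be found by one maximum flow computation, in time $2^{O(k)}$.

## 5 Niceness Is Necessary

We now show that OBDDs of subexponential size, whatever their orders, behave like degenerate functions on suitable random subinstances. Let $D_d$ be the instance that contains all tuples $R(x)$, $S_i(x,y)$ and $T(y)$ over a domain of size $d$. As in [10], we restrict to a matching between the $x$'s and the $y$'s and reduce from set disjointness.

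We use Razborov's theorem [14] in the following form. Two players hold $\ell$-element subsets $\alpha,\beta$ of a set of size $4\ell-1$, with the promise that $|\alpha\cap\beta|\le1$. Deciding whether $\alpha\cap\beta=\emptyset$, with public randomness and bounded error, requires $\Omega(\ell)$ bits of communication.

**Lemma 8.** *Fix $k$ and $a$, and let $d$ be large. Let $f_1,\dots,f_a$ be computed by OBDDs of size at most $M\ge2$ on the tuples of $D_d$. There are variables $i_1,\dots,i_a\in\langle k\rangle$ and distributions $\mu_\nu$ on subinstances, for $\nu\subseteq\langle k\rangle$, such that:*

1. *on the support of $\mu_\nu$, the query $h_{ki}$ holds if and only if $i\in\nu$;*
2. *for all $j$ and $\nu$, we have $\bigl|\mathbb E_{\mu_\nu}f_j-\mathbb E_{\mu_{\nu\oplus i_j}}f_j\bigr|=O\bigl(\sqrt{(\log M)/d}\bigr)$.*

*Proof.* Start with $X$ and $Y$ equal to the domain, and treat the OBDDs in turn. Scan the order of the current OBDD until $\lfloor|X|/2\rfloor$ of the tuples $R(x)$ with $x\in X$, or that many of the tuples $T(y)$ with $y\in Y$, have been read. Cut the order there. In the set that reached this count, keep the elements already read. In the other set, keep equally many unread elements. At the end $|X|=|Y|=\Omega(d)$, and each of the $a$ cuts separates the remaining $R$-tuples from the remaining $T$-tuples.

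Pair $X$ with $Y$ arbitrarily. Each pair $(x,y)$ gives a *chain*

$$(u_0,\dots,u_{k+1})=\bigl(R(x),S_1(x,y),\dots,S_k(x,y),T(y)\bigr).$$

Each cut separates two consecutive tuples of each chain. By the pigeonhole principle, we can keep $\Omega(d)$ chains and choose $i_1,\dots,i_a$ so that cut $j$ has all their tuples $u_{i_j}$ on one side and all their tuples $u_{i_j+1}$ on the other. From these chains form $k+1$ disjoint groups of size $4\ell-1$, with $\ell=\Omega(d)$.

To sample from $\mu_\nu$, do the following independently for each $i\in\langle k\rangle$. Choose $\ell$-element subsets $\alpha_i,\beta_i$ of group $i$ uniformly, subject to $|\alpha_i\cap\beta_i|$ being $1$ if $i\in\nu$ and $0$ otherwise. Include the tuples $u_i$ of the chains in $\alpha_i$ and the tuples $u_{i+1}$ of the chains in $\beta_i$. Include nothing else. A match of $h_{ki}$ must lie within one chain of group $i$, which proves (1).

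For (2), fix $j$ and $\nu$, and let $\varepsilon>0$ be the difference in question. Given a disjointness instance $(\alpha,\beta)$, the players apply a public random permutation and use the result as $(\alpha_{i_j},\beta_{i_j})$. They sample the other groups publicly, according to $\nu$. The subinstance has distribution $\mu_\nu$ or $\mu_{\nu\oplus i_j}$, depending on the answer. The players' private tuples lie on opposite sides of cut $j$, so they can evaluate $f_j$ with $O(\log M)$ bits. Repeating this $O(\varepsilon^{-2})$ times solves disjointness with bounded error. Hence $\varepsilon^{-2}\log M=\Omega(d)$. ∎

In the limit we obtain a fractional version of niceness.

**Definition 9.** A *load* is a function $w:\mathbb B_n\to[0,1]$ that is a nonnegative linear combination of indicator functions of edges $\{\nu,\nu\oplus i\}$.

**Lemma 10.** *Suppose that a template with $s$ negations has, for infinitely many $d$, a deterministic filling by OBDDs of size $2^{o(d)}$ with output $\mathsf{Lin}(Q_k^\phi,D_d)$. Then there are loads $w_j$ and sets $I_j\subseteq\{1,\dots,j-1\}$ for $1\le j\le s+1$, and real functions $p_1,\dots,p_s$ on $\mathbb B_n$, such that*

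$$p_j=1-w_j-\sum_{i\in I_j}p_i\quad(1\le j\le s),\qquad\quad \phi=w_{s+1}+\sum_{i\in I_{s+1}}p_i .\tag{1}$$

*If the template is a tree, the sets $I_j$ are pairwise disjoint.*

*Proof.* Apply Lemma 8 to the holes, and associate with each gate $g$ the function $\nu\mapsto\mathbb E_{\mu_\nu}g$. Pass to a subsequence of values of $d$ on which the variables $i_j$ are constant and all these functions converge. At the output, the limit is $\phi$. At a hole, it is nonnegative and ignores a variable, so it is a nonnegative combination of edges. Let $p_1,\dots,p_s$ be the limits at the negation gates, in topological order.

Call *sources* of $g$ the holes and negation gates reached from $g$ by descending through $\lor$-gates only. A gate that is not an $\lor$-gate is its own source. By determinism, $g$ is the disjoint union of its distinct sources. In particular, the holes among them contribute at most $1$ in total, so they contribute a load. Applying this to the input of each negation gate and to the output gives (1). In a tree, a negation gate is a source of at most one of these gates. ∎

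**Theorem 11.** *For every Boolean function $\phi$, we have $\mathrm{neg}(Q_k^\phi)=0$ if and only if $\phi$ is nice. If $\phi$ is not nice and $a$ is fixed, then every deterministic disjunction of $a$ OBDDs computing $\mathsf{Lin}(Q_k^\phi,D_d)$ has size $2^{\Omega(d)}$.*

*Proof.* If $\phi$ is nice, use Proposition 3. If the size bound fails, Lemma 10 with $s=0$ shows that $\phi$ is a load. All edges of positive weight then lie inside $\phi$, where they form a fractional perfect matching. A bipartite graph with a fractional perfect matching has a perfect matching, so $\phi$ is nice. ∎

Together with Theorem 4, this determines $\mathrm{neg}$ for every safe $\mathcal H^+$-query: it is $0$ if $\phi$ is nice and $1$ otherwise.

**Example 12.** Consider the function $\phi_{\text{co-N1}}$ of [12], with $k=5$. Described by their sets of false variables, its satisfying valuations are $\emptyset$, the six singletons, the six pairs within $\{0,1,3,4\}$, and $\{1,3,4\}$. It is monotone and balanced. It is not nice, because $\emptyset$ is the only satisfying neighbour of both $\{2\}$ and $\{5\}$. For this safe UCQ, boundedly many OBDDs give linear size with one negation and need size $2^{\Omega(d)}$ with none.

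## 6 Non-Monotone Functions

Every balanced function is computed by some template [11]. We now show that without monotonicity the number of negations is unbounded, and we find its growth. Let $\gamma=(1+\sqrt5)/2$, and let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 13.** *With $\phi$ ranging over the balanced functions on $\langle k\rangle$,*

$$\kappa-1\le\max_\phi\ \mathrm{neg}_{\rm tree}(Q_k^\phi)\le\lceil\kappa\rceil+1$$

*and, as $k\to\infty$,*

$$\log_\gamma\kappa-1\le\max_\phi\ \mathrm{neg}(Q_k^\phi)\le\log_\gamma\kappa+O\bigl((\log\log k)^2\bigr).$$

*Here $\kappa=\sqrt{\pi k/8}+O(1)$, so $\log_\gamma\kappa=\frac12\log_\gamma k+O(1)$.*

### 6.1 Lower Bounds

Let $e=\lfloor k/2\rfloor$. For a real function $p$ on $\mathbb B_n$, define

$$\lambda(p)=\frac1m\sum_{|\nu|\le e}(-1)^{e-|\nu|}\,p(\nu).$$

Pascal's rule gives $\lambda(1)=1$. An edge contributes $1/m$ if it joins levels $e$ and $e+1$, and $0$ otherwise. In a load, the edges between these levels have total weight at most $\binom{k+1}{e}\le2m$. Thus $0\le\lambda(w)\le2$ for every load $w$.

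Let $\phi$ consist of the $b_e$ valuations of sizes $e-1,e-3,\dots$, together with any $b_e$ valuations of sizes $e+2,e+4,\dots$. There are $2^k-b_{e+1}\ge b_e$ valuations of the latter kind, so this is possible. The function $\phi$ is balanced. Since $b_e\ge2^{k-1}-m$, we have $\lambda(\phi)=-b_e/m\le1-\kappa$.

Suppose that a template with $s$ negations compiles $Q_k^\phi$. Apply $\lambda$ to (1) and write $\lambda_j=\lambda(p_j)$. We obtain

$$\lambda_j=\delta_j-\sum_{i\in I_j}\lambda_i\ \text{ with }|\delta_j|\le1,\qquad\quad\sum_{i\in I_{s+1}}\lambda_i\le1-\kappa .\tag{2}$$

In a tree the sets $I_j$ are disjoint, so repeated substitution turns the last sum into a signed sum of distinct $\delta_j$'s. Hence $s\ge\kappa-1$.

For a general template, let

$$L_j^+=1+\sum_{i\le j}\max(\lambda_i,0),\qquad L_j^-=1+\sum_{i\le j}\max(-\lambda_i,0).$$

By (2) we have $-L_{j-1}^+\le\lambda_j\le L_{j-1}^-$. So at each step one of the two quantities is unchanged, and the other grows by at most the unchanged one. By induction, the smaller of $L_j^+$ and $L_j^-$ is at most $F_{j+1}$, and the larger is at most $F_{j+2}$. Hence $\kappa\le L_s^-\le F_{s+2}\le\gamma^{s+1}$. This proves both lower bounds.

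### 6.2 Tree Templates

The upper bounds use the following criterion.

**Lemma 14.** *Let $E\subseteq\mathbb B_n$ be balanced and let $K\ge1$ be an integer. Suppose that $|N(X)\cap E|\le K\sigma(X)$ for every $X$ inside a parity class with $1\le|X|\le x^*$. Then $E$ is a disjoint union of $K$ co-nice sets.*

*Proof.* Give weight $\omega(\nu)=K-1$ to each $\nu\in E$ and weight $K$ to all other vertices. Both parity classes have the same total weight $H$. Replace each $\nu$ by $\omega(\nu)$ copies, joining all copies of adjacent vertices.

Suppose that this graph has no perfect matching. By Hall's theorem there are sets $X,X'$ of opposite parities, with no edge between them, such that $\omega(X)+\omega(X')>H$. Both are nonempty, and we may assume $|X|\le|X'|$. Then $|X|\le x^*$ by Lemma 5(b), so

$$\omega(N(X))\ge K|N(X)|-K\sigma(X)=K|X|\ge\omega(X).$$

This is impossible, as $N(X)$ and $X'$ are disjoint subsets of one class.

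A perfect matching therefore exists. It projects to a bipartite multigraph on $\mathbb B_n$ with degrees $\omega$, which splits into $K$ matchings by Kőnig's edge-colouring theorem. A vertex of $E$ is missed by exactly one of them, and any other vertex by none. The $K$ sets of missed vertices are co-nice and partition $E$. ∎

**Corollary 15.** *Let $E\subseteq\mathbb B_n$ be balanced.*

*(a) The set $E$ is a disjoint union of $\lceil\kappa\rceil+1$ co-nice sets.*

*(b) If no two members of $E$ are at distance $2$, then $E$ is co-nice.*

*Proof.* Let $X$ be as in Lemma 14. For (a), Lemma 5(c) gives $|N(X)|\le(\kappa+1)\sigma(X)$.

For (b), let $Y=N(X)\cap E$, and let $d_y\ge1$ be the number of neighbours of $y\in Y$ in $X$. The members of $Y$ have disjoint neighbourhoods, so $\sum_yd_y\le|X|$. Exactly $n\sigma(X)$ edges join $N(X)$ to vertices outside $X$. Each neighbour $x'\notin X$ of $y$ lies on at least two of them: if $x\in X$ is a neighbour of $y$, then both common neighbours of $x$ and $x'$ belong to $N(X)$. Hence $2\sum_y(n-d_y)\le n\sigma(X)$, and

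$$n|Y|\le|X|+\tfrac n2\sigma(X)\le\bigl(\kappa+\tfrac n2\bigr)\sigma(X)\le n\sigma(X).$$

So Lemma 14 applies with $K=1$. ∎

Part (a) and Proposition 3 give the upper bound for trees.

### 6.3 Sharing Gates

Let $u(n)$ be the least number of negations in a single template that computes every balanced subset of $\mathbb B_n$. By Corollary 15(a), $u(n)=O(\sqrt n)$. To improve this, we divide the imbalance of a set by a Fibonacci number of order $\sqrt n$, build the quotient with one negation, and multiply back.

Let $n$ be large. Fix an integer $K=\Theta(\sqrt n)$ such that every balanced set in a hypercube of dimension between $2$ and $n$ is a disjoint union of at most $K$ co-nice sets. Let $t\ge3$ be least such that $G:=2^{t-1}/t^2\ge4K^2$. Then $t=O(\log n)$. Put $v=u(t)+1$.

Split $\mathbb B_n$ into the *blocks* $\{z\}\times\mathbb B_t$, for $z\in\mathbb B_{n-t}$. The *profile* of a set $E$ is the vector $c_E$ whose entry $c_E(z)$ is the number of even members of $E$ in block $z$ minus the number of odd ones. Parity here refers to the whole valuation. A set is *pure* if it uses only one parity in each block. We write $\|c\|$ for the maximum norm. In the three lemmas below, the shape of the template does not depend on the sets involved.

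**Lemma 16.** *From a gate computing $E$, one can compute any set of profile $c_E$, or any set of profile $-c_E$, with $O(v)$ more negations. From gates of profiles $c$ and $c'$, one can compute any set of profile $c+c'$ with $O(v)$ more negations.*

*Proof.* A set of profile zero costs $u(t)$ negations: use the same template in every block, and fill each hole with the union of its fillings in the blocks. Also, if $B\subseteq A$, then $A\setminus B=\lnot(\lnot A\lor B)$ costs two negations.

Let $E'$ have profile $-c_E$. Choose pure subsets $P\subseteq E$ and $P'\subseteq E'$ with the same profiles as $E$ and $E'$. They are disjoint, since they use opposite parities in each block. The sets $E\setminus P$, $P\cup P'$ and $E'\setminus P'$ have profile zero. Two differences then give $P$ and $P'$, and a disjoint union gives $E'$. Doing this twice handles the profile $c_E$.

If some set has profile $c+c'$, then $\|c+c'\|\le2^{t-1}$, so there are disjoint pure sets of profiles $c$ and $c'$. Compute them, take their union, and apply the first claim. ∎

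**Lemma 17.** *An integer vector $c$ with sum zero and $\|c\|\le2^{t-1}/K$ is the profile of a co-nice set.*

*Proof.* Let $L=\|c\|$. If $L=0$, take the empty set. Otherwise, list each $z$ with $c(z)>0$ exactly $c(z)$ times in a row, and make a second list in the same way for the negative entries. The two lists have equal length. Dealing both cyclically into $L$ piles writes $c$ as a sum of $L$ vectors with entries in $\{-1,0,1\}$, each with sum zero.

Each of these vectors describes a balanced subset of $\mathbb B_{n-t}\times\mathbb B_1$: above $z$, take the even vertex for an entry $1$ and the odd vertex for an entry $-1$. Split each subset into at most $K$ co-nice sets.

Now $\mathbb B_n$ is the disjoint union of $2^{t-1}\ge LK$ copies of $\mathbb B_{n-t}\times\mathbb B_1$. Put each co-nice set in its own copy, toggling the $\mathbb B_1$ coordinate if necessary to preserve parities. The union has profile $c$, and its complement has a perfect matching within every copy. ∎

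**Lemma 18.** *Let $r\ge1$ and $F_r\|q\|\le G$. From a gate of profile $q$, one can compute a set of profile $F_rq$ with $r+O(v)$ more negations.*

*Proof.* A greedy choice gives a set $\Gamma\subseteq\mathbb B_t$ with no two members at distance $2$, and with at least $2^{t-1}/(1+\binom t2)\ge G$ members of each parity. We construct pure sets $A_j\subseteq\mathbb B_{n-t}\times\Gamma$ of profile $(-1)^{j-1}F_jq$. Take $A_0=\emptyset$, and obtain $A_1$ from Lemma 16.

For $1\le j<r$, choose a pure set $B_j\subseteq\mathbb B_{n-t}\times\Gamma$ of profile $-c_{A_j}$ that is disjoint from $A_{j-1}$. There is room because $(F_{j-1}+F_j)\|q\|\le G$. In each block, $B_j$ and $A_{j-1}$ use the parity opposite to that of $A_j$.

By Corollary 15(b), applied in each block, the complement $W_j$ of $A_j\cup B_j$ is nice. So $B_j=\lnot(A_j\lor W_j)$, and

$$A_{j+1}=A_{j-1}\lor\lnot(A_j\lor W_j)$$

costs one negation. Both disjunctions are deterministic, and $A_{j+1}$ is pure with the required profile. Finally, Lemma 16 corrects the sign of the profile of $A_r$. ∎

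*Proof of the remaining bound in Theorem 13.* The entries of a real vector with sum zero can each be rounded up or down so that the sum stays zero. We call this *rounding* the vector.

Let $E$ be balanced, let $c_0=c_E$, and let $J=\lceil\log_2(2t^2)\rceil$, which is at most $t-1$. For $i<J$, obtain $c_{i+1}$ by rounding $c_i/2$. Then

$$c_i=2c_{i+1}+\rho_i,\qquad\|\rho_i\|\le1,\qquad\|c_{i+1}\|\le2^{t-2-i}.$$

In particular $\|c_J\|\le G/2$. Let $r$ be least with $F_r\ge K$, so that $F_r\le2K$. Obtain $q$ by rounding $c_J/F_r$. Then

$$c_J=F_rq+\rho,\qquad\|\rho\|\le2K,\qquad F_r\|q\|\le G/2+2K\le G .$$

The vectors $q$, $\rho$ and $\rho_i$ all satisfy the hypothesis of Lemma 17, so each costs one negation. Lemma 18 gives the profile $F_rq$. With $O(J)$ applications of Lemma 16, we recover $c_J,\dots,c_0$ and then $E$ itself. All intermediate profiles have norm at most $2^{t-1}$, and the shape of the template depends only on $n$.

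As $r=\frac12\log_\gamma n+O(1)$, we have shown that

$$u(n)\le\tfrac12\log_\gamma n+O\bigl((u(t)+1)\log t\bigr),\qquad t=O(\log n).$$

Substituting $u(t)=O(\sqrt t)$ gives $u(n)=O(\log n)$. Substituting this improved bound for $u(t)$ gives

$$u(n)\le\tfrac12\log_\gamma n+O\bigl((\log\log n)^2\bigr).$$

Proposition 3 concludes the proof. ∎

## 7 Conclusion

For every safe $\mathcal H^+$-query, inclusion–exclusion can be replaced by a single negation in a circuit of linear size. Among combinations of boundedly many polynomial-size OBDDs, that negation is needed exactly when the function is not nice, while balanced non-monotone functions can need unboundedly many. We have not answered the following questions:

- Can the negation in Theorem 4 always be removed or moved to the top, as conjectured in [12]?
- Is a balanced monotone function nice whenever at least half of all valuations satisfy it? By duality, this would imply that conjecture.
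- Can the term $O((\log\log k)^2)$ in Theorem 13 be replaced by a constant?
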